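# Refined instrumental variables under a known continuous-time controller: generic consistency, and exact recovery for held disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The refined instrumental variable estimators SRIVC and CLSRIVC are known to be inconsistent when the controller works in continuous time and only sampled data are recorded. This paper removes that obstacle without faster sampling. For any known non-constant controller and any sampling period, we give a variant of CLSRIVC whose iterations converge for all large sample sizes and which is strongly consistent for almost every plant. We assume a stable loop, ergodic signals, a persistently exciting held reference uncorrelated with the disturbance, a known plant order and a known compact parameter set. If the disturbance is also held between samples, as in the inconsistency results, the estimate eventually *equals* the true parameter. For held signals we also find the number of samples needed. Let the plant have degrees $n$ and $m$, and let the controller have order $n_l\ge1$, with $n-m+n_l\ge2$. Then $2n+m+n_l+2$ noisy samples determine almost every plant, for almost every initial state and disturbance, and fewer samples do not. This last result needs neither stability nor an external excitation.

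## 1 Introduction

Continuous-time models are usually estimated from sampled records, and the records often have to be taken while a controller is running. Feedback then correlates the plant input with the disturbance. If the controller works in continuous time, the input also varies between samples in a way that the record does not show.

Standard tools for this problem are the simplified refined instrumental variable method for continuous-time systems (SRIVC) [18] and its closed-loop form CLSRIVC [5]. Pan et al. proved generic consistency of SRIVC in open loop [9]. González, Pan, Rojas and Welsh [7], following the note [10], treated the closed loop with a disturbance that is constant between samples. For a continuous-time controller they found that neither estimator is generically consistent, and they proposed oversampling to reduce the bias. For a discrete-time controller they obtained generic consistency, assuming that the iterations converge and that a norm inequality limits the interpolation error. Later work covers additive models [6] and interprets the limits of the discrete-time iterations, when they exist [15]. Maruta and Sugie [8] handle continuous-time feedback with an error variance of order $h$ as the sampling period $h$ tends to zero.

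We keep $h$ fixed and, as CLSRIVC does, take the controller as known. The contributions are the following.

- For a non-constant continuous-time controller, we construct a refined instrumental variable estimator that is generically consistent at every sampling period (Theorem 1). It requires a stable loop, ergodic signals, a persistently exciting reference uncorrelated with the disturbance, a known order and a known compact parameter set. Convergence of the iterations is proved. No norm inequality or Nyquist condition is used, and the disturbance need not be held.
- Under the disturbance model of [7], the error of this estimator is generically zero for all large sample sizes, at any signal-to-noise ratio (Theorem 1).
- Under the same disturbance model, and if $n-m+n_l\ge2$, we prove that exactly $2n+m+n_l+2$ samples are needed for generic exact recovery (Theorem 2). The reference may be zero and the loop may be unstable.
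- For a discrete-time controller, we show that exact recovery is impossible. We also show that the CLSRIVC equation has a consistent solution, reached by a convergent iteration, for *every* stable plant of known order. This holds under the conditions above and excitation and sampling conditions like those of [7], without the norm inequality (Theorem 3).

The new residual is a cross relation between two channels driven by one input, an idea from blind identification [17]. Earlier uses in sampled systems create the second channel by oversampling the output [2], which also permits closed-loop identification without excitation [13]. It is known too that rank-reduced noise can give variance-free estimates [16, 4]. Here the two channels are the error and control signals, sampled at the ordinary rate. The main work is to prove that their cross relation determines the plant globally (Lemma 3), for which we use a transcendence theorem of Ax [1].

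Section 2 describes the two settings and Section 3 the estimators. Sections 4 and 5 analyze the continuous-time and discrete-time controller, respectively. Section 6 gives an example, Section 7 concludes, and the Appendix proves Lemma 3.

## 2 Closed-loop settings

Let $p$ denote differentiation, $q$ the forward shift, and $t_k=kh$. The plant is $G^*(p)=B^*(p)/A^*(p)$, where $A^*$ is monic of degree $n^*\ge1$ and $\deg B^*\le m^*\le n^*$. The signals satisfy
$$y=G^*(p)u+v,\qquad e=r-y.$$
A signal is *held* if it is constant on each interval $[t_k,t_{k+1})$. The reference $r$ is always held. We use the two settings of [7].

- *Setting 1:* $u(t)=C(p)e(t)$.
- *Setting 2:* $u(t_k)=C(q)e(t_k)$, and $u$ is held.

The controller $C=F/L$ is known, proper and non-zero. The polynomials $F$ and $L$ are coprime, of degrees $n_f$ and $n_l$, and $L$ is monic. The data are the samples of $r$, $u$ and $y$ for $k=1,\dots,N$. We write $\boldsymbol\zeta=[e,u]^\top$.

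For $n\ge1$ and $0\le m\le n$, a model is $G=B/A$ with $A$ monic of degree $n$ and $\deg B\le m$. Its free coefficients form a vector $\theta$. Put
$$d=n+m+1,\qquad \nu=n+n_l,\qquad \tau=1+G(\infty)C(\infty),$$
and let $\Theta_{n,m}=\{\theta\in\mathbb R^d:\tau\neq0\}$ be the set of models with a well-posed loop. We regard $\Theta_{n,m^*}$ as a subset of $\Theta_{n,m}$ when $m^*\le m$. The normalization $A(0)=1$ of [7] is a change of coordinates that preserves null sets. The zero-order hold (ZOH) equivalent of $G$ is $G_{\rm d}=B_{\rm d}/A_{\rm d}$, with $A_{\rm d}$ monic of degree $n$.

The sampled transfer function from $r$ to $\boldsymbol\zeta$ is written
$$\mathbf H(z,\theta)=\frac{\mathbf P(z,\theta)}{D(z,\theta)},\qquad \mathbf P=[P_e,P_u]^\top. \tag{1}$$
In Setting 2, $\mathbf P=A_{\rm d}[L,F]^\top$ and $D=A_{\rm d}L+B_{\rm d}F$. In Setting 1, $\mathbf H$ is the ZOH equivalent of
$$\frac{A}{Q}\begin{bmatrix}L\\F\end{bmatrix},\qquad Q=AL+BF,$$
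and $D=\prod_{i=1}^\nu(z-{\rm e}^{\lambda_ih})$, where the $\lambda_i$ are the roots of $Q$.

In Setting 1, the state-space formulas for ZOH sampling show that the coefficients of $\mathbf P$ and $D$ are holomorphic on the connected set $\{\theta\in\mathbb C^d:\tau\ne0\}$. The coefficient of $z^\nu$ in $\mathbf P$ is $[1,C(\infty)]^\top/\tau$, so $\deg P_e=\nu$. A star denotes evaluation at the true parameter $\theta^*$.

Each result states which of the following assumptions it uses.

**Assumption 1.** The disturbance $v$ is held.

**Assumption 2.** The roots of $D^*$ lie in the open unit disk, and $\boldsymbol\zeta(t_k)=\mathbf H^*(q)r(t_k)+\boldsymbol\eta(t_k)$, where $\boldsymbol\eta$ is the response to $v$. The sequence $(r(t_k),\boldsymbol\eta(t_k))$ is stationary and ergodic with finite second moments, and $\mathbb E\{r(t_k)\boldsymbol\eta(t_l)\}=\mathbf 0$ for all $k,l$.

**Assumption 3.** We have $n=n^*$ and $m^*\le m\le n$, and $\theta^*$ lies in a known compact set $\mathcal D\subset\Theta_{n,m}$.

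Assumption 1 is the disturbance model of [5, 7]. Assumption 2 allows colored disturbances that are not held. The reference is *persistently exciting of order $l$* if $\mathbb E\{[V(q)r(t_k)]^2\}>0$ for every non-zero polynomial $V$ of degree less than $l$.

We will use the following standard fact.

**Lemma 1.** *A proper rational function whose poles lie in the strip $|\mathrm{Im}\,s|<\pi/h$ and whose ZOH equivalent is zero is itself zero.*

*Proof.* Its step response is a sum of terms $g_i(t){\rm e}^{s_it}$, with polynomials $g_i$ and distinct $s_i$ in the strip. The numbers ${\rm e}^{s_ih}$ are distinct, so the samples vanish only if every $g_i$ does. ∎

## 3 The CLSRIVC estimator and its variants

A limit of the CLSRIVC iterations makes the residual $y(t_k)-G_{\rm d}(q)u(t_k)$ orthogonal to an instrument simulated from $r$. In Setting 1 this residual treats $u$ as held, which causes the bias found in [7]. We therefore allow other residuals. For a $1\times2$ filter $\mathbf M(q,\theta)$, define the residual and the instrument by
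$$\varepsilon(t_k,\theta)=\mathbf M\big[\boldsymbol\zeta(t_k)-\mathbf H\,r(t_k)\big],\qquad \boldsymbol\psi^\top(t_k,\theta)=\mathbf M\,\frac{\partial\mathbf H}{\partial\theta^\top}\,r(t_k). \tag{2}$$
All filters are evaluated at $\theta$, and recursive filters start from rest. The iterations are
$$\theta_{j+1}=\theta_j+\Big[\sum_{k=1}^{N-\nu}\boldsymbol\psi(t_k,\theta_j)\boldsymbol\psi^\top(t_k,\theta_j)\Big]^{-1}\sum_{k=1}^{N-\nu}\boldsymbol\psi(t_k,\theta_j)\varepsilon(t_k,\theta_j), \tag{3}$$
and their fixed points solve
$$\sum_{k=1}^{N-\nu}\boldsymbol\psi(t_k,\theta)\varepsilon(t_k,\theta)=\mathbf 0. \tag{4}$$

We consider three choices of $\mathbf M$.

**(a)** In Setting 1, $\mathbf M=[P_u,-P_e]$. Since $\mathbf M\mathbf H=0$,
$$\varepsilon(t_k,\theta)=P_u(q,\theta)e(t_k)-P_e(q,\theta)u(t_k),\qquad k=1,\dots,N-\nu. \tag{5}$$
This is the new estimator.

**(b)** In Setting 1, $\mathbf M=[1,0]$. This is a sampled-data form of the known closed-loop output error method with a tailor-made parametrization [14].

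**(c)** In Setting 2, $\mathbf M=-[1,G_{\rm d}]$. Then
$$\varepsilon=y-G_{\rm d}u,\qquad \boldsymbol\psi=\frac{\partial G_{\rm d}}{\partial\theta}\,\frac{C}{1+G_{\rm d}C}\,r.$$
Up to the change of coordinates, (4) is the equation satisfied by the limits of the CLSRIVC estimator of [7, Section 5.2]. The matrix inverted in (3) is different.

The iterations start from an extended instrumental variable estimate (cf. [11]). Let $\boldsymbol\varepsilon_0=D(q)\boldsymbol\zeta-\mathbf P(q)r$ in Setting 1, and $\boldsymbol\varepsilon_0=A_{\rm d}(q)y-B_{\rm d}(q)u$ in Setting 2. Take
$$\theta_1\in\arg\min_{\theta\in\mathcal D}\sum_{l=-\nu}^{2\nu}\Big\|\frac1N\sum_{k=\nu+1}^{N-2\nu} r(t_{k+l})\,\boldsymbol\varepsilon_0(t_k,\theta)\Big\|^2. \tag{6}$$
The part of $\boldsymbol\varepsilon_0$ due to the reference is $[\mathbf V_\theta(q)/D^*(q)]r$, where
$$\mathbf V_\theta=\begin{cases}D\mathbf P^*-D^*\mathbf P&\text{in Setting 1},\\ (A_{\rm d}B_{\rm d}^*-B_{\rm d}A_{\rm d}^*)F&\text{in Setting 2}.\end{cases}$$
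In both cases $\deg\mathbf V_\theta\le2\nu$.

**Definition 1.** The estimator is *convergent and consistent* if there is a ball $\mathcal B$ centered at $\theta^*$ for which the following holds almost surely. For all large $N$, equation (4) has exactly one solution $\bar\theta^N$ in $\mathcal B$, and the iterations (3), started at (6), are well defined and converge to it. Moreover, $\bar\theta^N\to\theta^*$.

Throughout, "generic" and "almost every $\theta^*$" refer to Lebesgue measure on $\Theta_{n^*,m^*}$. The exceptional set depends only on $C$, $h$ and the degrees.

**Lemma 2.** *Let Assumptions 2 and 3 hold, and in case (c) let $G^*$ be asymptotically stable. The estimator is convergent and consistent if*

*(i) $\mathbb E\|\mathbf V_\theta(q)r(t_k)\|^2>0$ for all $\theta\in\mathcal D\setminus\{\theta^*\}$, and*

*(ii) $\mathbf R(\theta^*)$ is positive definite, where $\mathbf R(\theta)=\mathbb E\{\boldsymbol\psi\boldsymbol\psi^\top\}$ in steady state.*

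*Proof.* The criterion in (6) involves finitely many sample moments. By the ergodic theorem it converges almost surely, uniformly on $\mathcal D$, to the continuous function
$$\sum_{l=-\nu}^{2\nu}\Big\|\int {\rm e}^{-{\rm i}l\omega}\,\frac{\mathbf V_\theta({\rm e}^{{\rm i}\omega})}{D^*({\rm e}^{{\rm i}\omega})}\,{\rm d}\Phi_r(\omega)\Big\|^2,$$
where $\Phi_r$ is the spectral measure of $r$. This function vanishes at $\theta^*$.

For each entry $V$ of $\mathbf V_\theta$, the function $\overline VD^*$ is a linear combination of the exponentials ${\rm e}^{-{\rm i}l\omega}$ in this sum. If the limit vanishes at $\theta$, it follows that $\int|V|^2{\rm d}\Phi_r=0$, and (i) gives $\theta=\theta^*$. Hence $\theta_1\to\theta^*$ almost surely.

Write (3) as $\theta_{j+1}=T_N(\theta_j)$, with $T_N(\theta)=\theta+\mathbf R_N^{-1}(\theta)\mathbf g_N(\theta)$ and both sums divided by $N$. Near $\theta^*$, the impulse responses in (2) and their $\theta$-derivatives have a common geometric bound. Each entry of $\mathbf R_N$, $\mathbf g_N$ and their derivatives is a double series in these responses, weighted by sample second moments of $(r,\boldsymbol\zeta)$. Each moment converges almost surely, and all are bounded by $N^{-1}\sum_k(r^2(t_k)+\|\boldsymbol\zeta(t_k)\|^2)$. By dominated convergence, $\mathbf R_N\to\mathbf R$ and $\mathbf g_N\to\mathbf g$ in $C^1$ near $\theta^*$, where
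$$\mathbf g(\theta)=\mathbb E\{\boldsymbol\psi\cdot\mathbf M(\mathbf H^*-\mathbf H)r\}.$$
The term containing $\boldsymbol\eta$ drops out by Assumption 2.

We have $\mathbf g(\theta^*)=\mathbf 0$ and $\mathbf g'(\theta^*)=-\mathbf R(\theta^*)$. By (ii), the limit map $T$ is defined near $\theta^*$, with $T(\theta^*)=\theta^*$ and $T'(\theta^*)=\mathbf 0$. Choose a closed ball $\mathcal B$ on which $\mathbf R$ is positive definite and $\|T'\|\le1/4$.

For large $N$ we have $\|T_N'\|\le1/2$ on $\mathcal B$, and $T_N(\theta^*)\to\theta^*$. So $T_N$ is eventually a contraction of $\mathcal B$ into itself. Its fixed point satisfies $\|\bar\theta^N-\theta^*\|\le2\|T_N(\theta^*)-\theta^*\|$, and $\theta_1\in\mathcal B$ for large $N$. ∎

## 4 Analysis of the estimators for Setting 1

Under Assumption 1, both $e$ and $u$ are driven by the single held signal $w=r-v$. Thus $\boldsymbol\zeta(t_k)=\mathbf H^*(q)w(t_k)$, and the residual (5) vanishes at $\theta^*$ whatever the disturbance is.

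In Setting 2 the corresponding relation is only the controller equation, because $P_u/P_e=C$. In Setting 1, sampling does not commute with products of transfer functions, so $P_u/P_e$ depends on the plant. The next lemma gives conditions under which it determines the plant.

**Lemma 3.** *Consider Setting 1 with $n_l\ge1$, any $h>0$, $n\ge1$ and $0\le m^*\le m\le n$. For almost every $\theta\in\Theta_{n,m^*}$:*

1. *$P_e$ and $P_u$ are coprime.*
2. *$\mathbf P$ and its $d$ partial derivatives with respect to the coordinates of $\Theta_{n,m}$ are linearly independent over $\mathbb R$.*
3. *Let $\tilde\theta\in\Theta_{n,m}$ be such that $\mathbf P(\cdot,\tilde\theta)$ is a constant multiple of $\mathbf P(\cdot,\theta)$. If $\nu-m\ge2$, or if $D(\cdot,\tilde\theta)=D(\cdot,\theta)$, then $\tilde\theta=\theta$.*

*In addition:*

4. *If $\nu-m\ge2$, the vectors $\mathbf P(\cdot,\theta)$, $\theta\in\Theta_{n,m}$, span a space of dimension at least $d+2$.*

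The proof is in the Appendix. We will often use this consequence of Statement 1 and of $\deg P_e=\nu$:
$$X_uP_e=X_eP_u,\quad \deg X_e\le\nu\quad\Longrightarrow\quad [X_e,X_u]^\top=c\,\mathbf P\ \text{ for a constant }c. \tag{7}$$
Below, $\delta$ denotes the derivative in a direction $\delta\theta$.

**Theorem 1.** *Consider Setting 1 with $n_l\ge1$. Let Assumptions 2 and 3 hold, and let $r$ be persistently exciting of order $2\nu+1$.*

1. *For every $h>0$ and almost every $\theta^*$, estimator (a) is convergent and consistent.*
2. *For the same $\theta^*$, if Assumption 1 also holds, then almost surely $\bar\theta^N=\theta^*$ for all large $N$.*
3. *Suppose that the roots of $Q$ satisfy $|\mathrm{Im}\,s|<\pi/h$ for all models in $\mathcal D$. Then estimator (b) is convergent and consistent for every $\theta^*$ with $A^*$ and $B^*$ coprime.*

*Proof of Statement 1.* Let $\theta^*$ satisfy Statements 1–3 of Lemma 3. We check the conditions of Lemma 2.

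If $\mathbf V_\theta(q)r=\mathbf 0$, persistent excitation gives $\mathbf V_\theta=\mathbf 0$, that is, $\mathbf P/D=\mathbf P^*/D^*$. The right side is in lowest terms, and both denominators are monic of degree $\nu$. Hence $D=D^*$ and $\mathbf P=\mathbf P^*$, and Lemma 3 gives $\theta=\theta^*$. This proves (i).

At $\theta^*$,
$$\boldsymbol\psi^\top\delta\theta=\frac{P_u^*\,\delta P_e-P_e^*\,\delta P_u}{D^*}\,r.$$
The numerator has degree at most $2\nu$, so this signal vanishes only if the numerator does. Then (7) gives $\delta\mathbf P=c\mathbf P^*$, and Lemma 3 gives $\delta\theta=0$. This proves (ii). ∎

*Proof of Statement 2.* We have $\varepsilon(t_k,\theta^*)=0$ for every $k$, so $\theta^*$ solves (4). For large $N$, the only solution in $\mathcal B$ is $\bar\theta^N$. ∎

*Proof of Statement 3.* Let $S=AL/Q$. If $\mathbf V_\theta(q)r=\mathbf 0$, then $S$ and $S^*$ have the same ZOH equivalent. Lemma 1 gives $S=S^*$, so $G=G^*$, and $\theta=\theta^*$ by coprimeness.

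At $\theta^*$, the signal $\boldsymbol\psi^\top\delta\theta$ is $r$ filtered by $(D\,\delta P_e-P_e\,\delta D)/D^2$. This filter is the ZOH equivalent of
$$\delta S=LF\,(B\,\delta A-A\,\delta B)/Q^2.$$
If the signal vanishes, persistent excitation and Lemma 1 give $B^*\delta A=A^*\delta B$. Since $A^*$ and $B^*$ are coprime and $\deg\delta A<n$, we get $\delta\theta=0$. Lemma 2 applies. ∎

**Remark 1.** Theorem 1 does not contradict [7], since the residual has changed. It shows that the bias found there belongs to the estimators and is not forced by sampling. The excitation order $2n+2n_l+1$ is higher than the order $2n+n_l$ (or $2n+n_l+1$) assumed in [7].

### 4.1 The number of samples needed for exact recovery

Let $\mathbf x(t)$ be the joint state of the plant and the controller, of dimension $n^*+n_l$. The next theorem does not use Assumptions 2 and 3.

**Theorem 2.** *Consider Setting 1 under Assumption 1, with $n_l\ge1$ and any $h>0$. Let $m^*\le m\le n^*$ and $n^*-m+n_l\ge2$, and put*
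$$N_0=2n^*+m+n_l+2.$$
*Fix any reference samples, possibly all zero.*

1. *Let $N\ge N_0$. For almost every $\theta^*$ and Lebesgue-almost every $(\mathbf x(t_1),v(t_1),\dots,v(t_N))$, the only model in $\Theta_{n^*,m}$ whose residuals (5) all vanish is $\theta^*$. No model in $\Theta_{n,\min(m,n)}$ with $1\le n<n^*$ has this property.*
2. *Let $m=m^*$ and $N<N_0$. No Borel function of the data equals $\theta^*$ for almost every $\theta^*$ and almost every $(\mathbf x(t_1),v(t_1),\dots,v(t_N))$.*

The degree condition holds for all strictly proper models, and for all proper models when $n_l\ge2$. If the initial state and the disturbance samples have a joint density given $r$, Statement 1 gives exact recovery with probability one. The disturbance may be colored, non-stationary and correlated with $r$. The order $n^*$ is recovered as the least order that fits.

In the proofs, $\nu=n^*+n_l$ and $d=n^*+m+1$, so that $N_0=\nu+d+1$.

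*Proof of Statement 1.* Let $\theta^*$ satisfy Statements 1–3 of Lemma 3. Then $\mathbf H^*$ has McMillan degree $\nu$, so the sampled loop is minimal and similar to its controller canonical form. Hence there is a linear bijection between $(\mathbf x(t_1),w(t_1),\dots,w(t_N))$ and $\xi\in\mathbb R^{N+\nu}$ such that
$$w(t_k)=D^*(q)\xi_k,\qquad \boldsymbol\zeta(t_k)=\mathbf P^*(q)\xi_k,\qquad k=1,\dots,N. \tag{8}$$
For a model $\theta$ in any of the sets in the statement,
$$\varepsilon(t_k,\theta)=\Delta_\theta(q)\xi_k,\qquad \Delta_\theta=P_u(\cdot,\theta)P_e^*-P_e(\cdot,\theta)P_u^*. \tag{9}$$
If $\Delta_\theta=0$, then $\mathbf P(\cdot,\theta)$ is a non-zero multiple of $\mathbf P^*$ by (7). Comparing degrees shows that the model has order $n^*$, and Lemma 3 gives $\theta=\theta^*$.

We finish with a dimension count of the kind used in [12]. For $\theta\ne\theta^*$, the linear forms $\xi\mapsto\Delta_\theta(q)\xi_k$, $k=1,\dots,d+1$, are independent, being shifts of one non-zero form. All of them occur among the residuals, since $N\ge N_0$. Each model set has dimension at most $d$. So the pairs $(\theta,\xi)$ with $\theta\ne\theta^*$ at which these forms vanish make up a smooth manifold of dimension at most
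$$d+(N+\nu)-(d+1)<N+\nu.$$
Its projection onto the $\xi$-space has measure zero. ∎

*Proof of Statement 2.* An estimator may discard data, so it suffices to take $N=\nu+d$. Define
$$\Psi(\theta,\xi)=(\mathbf P(q,\theta)\xi_k)_{k=1}^N.$$
This is an analytic map between spaces of the same dimension, $d+N+\nu=2N$. We will find two open sets, with disjoint projections onto the $\theta$-space, that $\Psi$ maps diffeomorphically onto the same open set of data. No estimator can be correct almost everywhere on both, so the statement follows from (8) and Fubini's theorem.

By Statements 1, 2 and 4 of Lemma 3, there are $\theta^a$ and $\theta^b$, each with coprime $P_e$ and $P_u$, such that
$$\mathbf P(\cdot,\theta^a),\ \mathbf P(\cdot,\theta^b),\ \partial_1\mathbf P(\cdot,\theta^b),\dots,\partial_d\mathbf P(\cdot,\theta^b) \tag{10}$$
are linearly independent. In particular $\theta^a\neq\theta^b$. Define $\Delta_\theta$ as in (9), with $\theta^a$ in place of $\theta^*$. The conditions on $\theta^b$ are open. After moving it slightly, we may assume that the degree of $\Delta_\theta$ and the multiplicities $\sigma_i$ of its distinct roots $\alpha_i$ are constant near $\theta^b$.

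At $\theta^b$, every derivative $\delta\Delta$ then has degree at most $\deg\Delta$ and vanishes to order at least $\sigma_i-1$ at $\alpha_i$. Suppose also that $(\delta\Delta)^{(\sigma_i-1)}(\alpha_i)=0$ for all $i$. Then $\delta\Delta=c\Delta$. By (7), $\delta\mathbf P-c\mathbf P(\cdot,\theta^b)$ is a multiple of $\mathbf P(\cdot,\theta^a)$, and (10) gives $\delta\theta=0$. This holds for complex directions too. We can therefore number the roots so that
$$\mathbf J=\big[(\partial_j\Delta)^{(\sigma_i-1)}(\alpha_i)\big]_{i,j=1}^d$$
is non-singular.

Consider the complex sequence
$$\xi_k=\sum_{i=1}^d\frac{{\rm d}^{\sigma_i-1}}{{\rm d}z^{\sigma_i-1}}z^{k-1}\Big|_{z=\alpha_i}.$$
By Leibniz's rule, $\Delta_{\theta^b}(q)\xi_k=0$ and $(\partial_j\Delta)(q)\xi_k=\sum_i\alpha_i^{k-1}\mathbf J_{ij}$. The matrix $[(\partial_j\Delta)(q)\xi_k]_{k,j=1}^d$ is thus a Vandermonde matrix times $\mathbf J$, and is non-singular. Its determinant is a polynomial in $\xi$ that is not identically zero on the complex kernel of $\Delta_{\theta^b}(q)$. It is therefore non-zero at some real $\xi^a$ in that kernel.

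The data $\Psi(\theta^a,\xi^a)$ satisfy the $d$ independent equations $\varepsilon(t_k,\theta^b)=0$, whose solution space has dimension $2N-d=N+\nu$. The linear map $\Psi(\theta^b,\cdot)$ takes values in this space, and it is injective by coprimeness. Hence $\Psi(\theta^a,\xi^a)=\Psi(\theta^b,\xi^b)$ for some $\xi^b$.

The residuals of a model $\theta$ on the data $\Psi(\theta,\xi)$ are identically zero. Differentiate this identity at $(\theta^b,\xi^b)$ along a vector $(\delta\theta,\delta\xi)$ in the kernel of $\Psi'$. The result is $(\delta\Delta)(q)\xi^a_k=0$ for $k\le d$. So $\delta\theta=0$, and then $\delta\xi=0$. Thus $\Psi$ is a local diffeomorphism at $(\theta^b,\xi^b)$.

The Jacobian determinant of $\Psi$ is holomorphic on a connected domain and is not identically zero. So $\Psi$ is also a local diffeomorphism at real points arbitrarily close to $(\theta^a,\xi^a)$. The image of such a point lies in the image of a small neighborhood of $(\theta^b,\xi^b)$, which gives the two open sets. ∎

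## 5 Analysis of the estimators for Setting 2

**Theorem 3.** *Consider Setting 2.*

1. *Let Assumptions 2 and 3 hold, and let the poles of all models in $\mathcal D$ satisfy $|\mathrm{Im}\,s|<\pi/h$. Let $r$ be persistently exciting of order $2n+n_f$ if $m<n$, and of order $2n+n_f+1$ if $m=n$. Then estimator (c) is convergent and consistent for every asymptotically stable plant with $A^*$ and $B^*$ coprime.*
2. *Fix $N$ and the reference. Suppose that $(\mathbf x(t_1),v(t_1),\dots,v(t_N))$ has a density for each $\theta^*$. Then any Borel estimator equals $\theta^*$ with positive probability for at most countably many $\theta^*$. The same holds in Setting 1 under Assumption 1 when $n_l=0$.*

*Proof of Statement 1.* The degree of $\mathbf V_\theta$ is less than the order of excitation. If $\mathbf V_\theta(q)r=0$, then $G_{\rm d}=G_{\rm d}^*$. Lemma 1 and coprimeness give $\theta=\theta^*$.

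At $\theta^*$,
$$\boldsymbol\psi^\top\delta\theta=\frac{(A_{\rm d}^*\,\delta B_{\rm d}-B_{\rm d}^*\,\delta A_{\rm d})F}{A_{\rm d}^*D^*}\,r,$$
and the numerator obeys the same degree bound. If this signal vanishes, then $\delta G_{\rm d}=0$. Lemma 1 gives $A^*\delta B=B^*\delta A$, so $\delta\theta=0$. Lemma 2 applies. ∎

*Proof of Statement 2.* Let $\mathbf y$ collect the initial controller state and the $N$ output samples. The data are a function of $\mathbf y$ that does not depend on $\theta^*$. For a given initial state, the output samples are a triangular affine function of the disturbance samples, with diagonal entries $1/\tau$. Hence $\mathbf y$ has a density. The sets of $\mathbf y$ on which the estimator takes its different values are disjoint, so only countably many of them have positive Lebesgue measure. ∎

**Remark 2.** Compared with [7, Section 5.2], Statement 1 has no exceptional set of plants, no norm inequality and no assumed convergence. It uses the iteration (3) with the initial estimate (6), and it requires $n=n^*$. Statement 2 shows that exact recovery needs a dynamic controller working in continuous time.

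## 6 Example

The following case can be checked by hand. Let $C(p)=1/p$, $G^*(p)=2/(p+3)$ and $h=\ln2$. The closed-loop poles are $-1$ and $-2$. Formula (A.1) below gives $P_e=z(z-1)$ and $P_u=\frac58z-\frac1{16}$. So every held reference and disturbance produce data with
$$u(t_{k+2})-u(t_{k+1})=\tfrac58e(t_{k+1})-\tfrac1{16}e(t_k).$$
With the same controller, the plant $3/(p+4)$ gives a different relation, namely $P_e=(z-1)(z+\frac1{16})$ and $P_u=\frac{29}{48}z-\frac1{48}$. For this model structure, $N_0=5$.

The Setting 1 simulation in [7] has $n=2$, $m=1$ and a PI controller, and a bias remains after $200000$ samples. By Theorem 2, eight samples determine almost every plant of that structure, for almost every initial state and disturbance.

## 7 Conclusions

A known continuous-time controller does not prevent consistent refined instrumental variable estimation at a fixed sampling period. Under the assumptions of Theorem 1, the residual (5) gives generic consistency, and it gives eventual exactness when the disturbance is held. When $n_l\ge1$ and $n-m+n_l\ge2$, generic exact recovery with held signals takes $2n+m+n_l+2$ samples.

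Exactness depends on Assumption 1 and on error-free records of the loop signals, whereas consistency does not need Assumption 1. We have not bounded the numerical conditioning of (5) or the cost of the global minimization in (6). Unknown controllers are not treated.

## Appendix: Proof of Lemma 3

Choose the unit of time so that $h=1$, and allow complex $\theta$. Put $\lambda_0=0$ and
$$\mu_i={\rm e}^{\lambda_i},\qquad \mathbf f_i=[L(\lambda_i),F(\lambda_i)]^\top,\qquad \Pi(z)=\prod_{i=0}^\nu(z-\mu_i).$$
Suppose that $\lambda_0,\dots,\lambda_\nu$ are distinct, which holds on a dense set by Step 1 below. Write $A/(sQ)=\sum_{i=0}^\nu c_i/(s-\lambda_i)$. The step response of the loop is $\sum_ic_i\mathbf f_i{\rm e}^{\lambda_it}$, so
$$\mathbf P(z)=\Pi(z)\sum_{i=0}^\nu\frac{c_i\mathbf f_i}{z-\mu_i},\qquad \mathbf P(\mu_i)=c_i\Pi'(\mu_i)\mathbf f_i. \tag{A.1}$$
Define
$$W(s,z)=P_u(z)L(s)-P_e(z)F(s),\qquad \chi(s)=W(s,{\rm e}^s).$$
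We use three consequences of (A.1). The first two extend to all $\theta$ by continuity.

**(F1)** Every root of $sQ(s)$ is a zero of $\chi$, with at least the same multiplicity.

**(F2)** $\mathbf P(1)=\tau^{-1}A(0)\,\mathbf f_0\prod_{i\ge1}({\rm e}^{\lambda_i}-1)/\lambda_i$. So $\mathbf P(1)=\mathbf 0$ if $Q$ has a non-zero root in $2\pi{\rm i}\mathbb Z$.

**(F3)** Where $c_0\neq0$ and $F(\lambda_i)\ne0$ for $i\ge1$, the parameter $\theta$ is a rational function of the $\lambda_i$ and the ratios $c_i/c_0$. Indeed, $A$ is the monic multiple of $\sum_ic_i\prod_{j\ne i}(s-\lambda_j)$, and $B$ is determined by its $\nu>m$ values $B(\lambda_i)=-A(\lambda_i)L(\lambda_i)/F(\lambda_i)$.

By (F1), a competing model must take its closed-loop poles from the zeros of $\chi$. We show that the zeros other than the true poles are algebraically independent, whereas the poles of any model satisfy an algebraic relation when $\nu-m\ge2$.

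Let $d^*=n+m^*+1$. Let $\theta$ range over a ball $U\subset\mathbb C^{d^*}$ on which $\tau\ne0$ and the $\lambda_i$ are holomorphic. Unless a point is specified, we work in the field of meromorphic functions on $U$ and its algebraic closure. "Constant" means independent of $\theta$. Put
$$K_0=\mathbb C(\theta,\lambda_1,\dots,\lambda_\nu),\qquad K=K_0(\mu_1,\dots,\mu_\nu).$$

We use Ax's theorem [1, Theorem 3] in the following form. *If $\phi_1,\dots,\phi_k$ are holomorphic on $U$ and no non-trivial rational linear combination of them is constant, then*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\phi_1,\dots,\phi_k,{\rm e}^{\phi_1},\dots,{\rm e}^{\phi_k})\ge k+\operatorname{rank}\,[\partial\phi_i/\partial\theta_j].$$
Append just enough coordinates of $\theta$ to raise the rank to $d^*$, apply the theorem, and then drop their exponentials. This gives
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\theta,\phi_1,\dots,\phi_k,{\rm e}^{\phi_1},\dots,{\rm e}^{\phi_k})\ge d^*+k. \tag{A.2}$$

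**Step 1: the closed-loop poles.** Multiply $A$ and $B$ by a further indeterminate. The roots of $Q$ do not change, and all coefficients $a_0,\dots,a_n,b_0,\dots,b_{m^*}$ become independent. As a linear form in them, $Q$ has coefficients $s^iL$ and $s^jF$, which have no common factor. So $Q$ is irreducible over $\mathbb C(a,b)$. Since $\nu>n\ge1$, its roots are distinct and non-constant, and none is a root of $A$. Hence every $c_i$ is non-zero.

Set the leading coefficient of $Q$ to zero. The reduced polynomial has degree $\nu-1$, because its next coefficient contains $a_{n-1}$. It has no constant root, because it contains $a_0L+b_0F$. At a place of the splitting field above this specialization, exactly one root is therefore infinite, and the others take finite non-constant values. By transitivity of the Galois group, the infinite root can be any prescribed $\lambda_i$.

It follows that no non-trivial linear combination of $\lambda_1,\dots,\lambda_\nu$ is constant. It also follows that $C(\lambda_0),\dots,C(\lambda_\nu)$ are distinct, so no two $\mathbf f_i$ are parallel.

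By (A.2), $\mu_1,\dots,\mu_\nu$ are algebraically independent over $K_0$, and $\operatorname{trdeg}_{\mathbb C}K=d^*+\nu$. The derivations $\partial/\partial\mu_i$ of $K$ over $K_0$ extend to the algebraic closure $\bar K$.

**Step 2: coprimeness.** Suppose that $\mathbf P(z_0)=\mathbf 0$ with $z_0\in\bar K$. By (A.1), $z_0$ is none of the $\mu_i$, so $\mathbf P/\Pi$ vanishes at $z_0$. Applying $\partial/\partial\mu_i$ gives
$$(\mathbf P/\Pi)'(z_0)\,\frac{\partial z_0}{\partial\mu_i}+\frac{c_i\mathbf f_i}{(z_0-\mu_i)^2}=\mathbf 0.$$
Then $\mathbf f_1$ and $\mathbf f_2$ are parallel, a contradiction. The resultant of $P_e$ and $P_u$ is thus a non-zero holomorphic function on a connected domain. Its real zeros form a null set, which proves **Statement 1**.

**Step 3: the curve $W=0$.** Let $\rho=P_u/P_e$, a rational function of degree $\nu$ with $\rho(\infty)=C(\infty)$. For a non-zero row vector $\boldsymbol\kappa$ over $K_0$,
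$$\boldsymbol\kappa\mathbf P=\Pi g,\qquad g(z)=\sum_{i=0}^\nu\frac{\gamma_i}{z-\mu_i},\qquad \gamma_i=c_i\boldsymbol\kappa\mathbf f_i. \tag{A.3}$$
At most one $\gamma_i$ is zero.

Now let $\boldsymbol\kappa$ be constant, so that $\gamma_1,\dots,\gamma_\nu\ne0$. Independence of the $\mu_i$ gives $g(0)\neq0$. Hence $\rho(0)\ne C(\infty)$. Moreover, $\boldsymbol\kappa\mathbf P$ has no multiple root $z_0$ on the projective line:

- It does not vanish at $\mu_1,\dots,\mu_\nu$.
- A multiple root at $1$ would give $\sum_{i\ge1}\gamma_i/(1-\mu_i)=0$, and one at $\infty$ would give $\sum_i\gamma_i\mu_i=0$. Both contradict independence.
- Elsewhere we would have $g(z_0)=g'(z_0)=0$. Applying $\partial/\partial\mu_1$ to $g(z_0)=0$ would give $\gamma_1=0$.

So $\rho$ is unramified over every point of $\mathbb C\cup\{\infty\}$. In particular, $\rho-C(\infty)$ has a simple zero at $\infty$, and $\rho$ and $C$ have no common branch value.

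Let $\Omega\supset K$ be algebraically closed. The Galois closures of the two coverings of the projective line given by $\rho$ and $C$ intersect in an unramified extension. This extension is trivial by the Riemann–Hurwitz formula, so the two closures are linearly disjoint. Thus $P_u(z)-C(s)P_e(z)$ is irreducible over $\Omega(s)$. Since $W$ has no factor in $s$ alone, it is irreducible in $\Omega[s,z]$.

The bidegree of $W$ is $(n_l,\nu)$, and its coefficient of $s^{n_l}z^\nu$ is zero. So the closure of the curve $W=0$ in $\mathbb P^1\times\mathbb P^1$ contains $(\infty,\infty)$.

**Step 4: the other zeros of $\chi$.** Call a holomorphic function $x$ on $U$ an *extra zero* if $\chi(x)=0$ and ${\rm e}^x\notin\{\mu_0,\dots,\mu_\nu\}$. Then $\rho({\rm e}^x)=C(x)$, so ${\rm e}^x$ is algebraic over $K(x)$. Put $\Lambda=\mathbb C+\sum_i\mathbb Q\lambda_i$.

*Claim. Distinct extra zeros are linearly independent over $\mathbb Q$ modulo $\Lambda$.*

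By (A.2), extra zeros that are independent in this sense are algebraically independent over $K$. To prove the claim, suppose that $\sum_{j=1}^k\ell_jx_j\in\Lambda$, with non-zero integers $\ell_j$ and $k$ minimal. Put $z_j={\rm e}^{x_j}$.

*Case $k=1$.* Here $x_1=c+\sum_{i\ge1}\beta_i\lambda_i$ with rational $\beta_i$. A power of $z_1$ is then a Laurent monomial in the $\mu_i$, and $\mu_i\,\partial z_1/\partial\mu_i=\beta_iz_1$. Take $\boldsymbol\kappa=[-F(x_1),L(x_1)]$ in (A.3), and let $\omega_i=\mu_i/z_1$. The equation $\chi(x_1)=0$ becomes
$$\sum_{i=0}^\nu\frac{\gamma_i}{1-\omega_i}=0.$$
Applying $\mu_i\,\partial/\partial\mu_i$ gives, for $i\ge1$,
$$\frac{\gamma_i\omega_i}{(1-\omega_i)^2}=\beta_i\sigma,\qquad \sigma=\sum_{j=0}^\nu\frac{\gamma_j\omega_j}{(1-\omega_j)^2}.$$
By summation, this also holds for $i=0$ with $\beta_0=1-\sum_{i\ge1}\beta_i$. So $\omega_i$ is algebraic over $K_0(\sigma)$ whenever $\gamma_i\ne0$.

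If three of the $\gamma_i$ were non-zero, two algebraically independent ratios $\mu_i/\mu_j$ would be algebraic over $K_0(\sigma)$, which is impossible. At least two are non-zero, since $\nu\ge2$. If exactly two are, then $(\gamma_i+\gamma_j)z_1=\gamma_i\mu_j+\gamma_j\mu_i$. This is also impossible, because no power of a binomial is a monomial or zero.

*Case $k\ge2$.* Let $\Omega$ be the algebraic closure of $K(x_3,\dots,x_k)$. By minimality and (A.2), $x_1$ is transcendental over $\Omega$. Moreover,
$$\ell_1x_1+\ell_2x_2\in\Omega,\qquad z_1^{\ell_1}z_2^{\ell_2}\in\Omega\setminus\{0\}. \tag{A.4}$$
By Step 3, $\Omega(x_1,z_1)$ is the function field of the curve $W=0$, and it has a place at which $x_1=z_1=\infty$. Extend this place to $\Omega(x_1,z_1,z_2)$. By (A.4), there $x_2=\infty$ and $z_2\in\{0,\infty\}$. Since $\rho(z_2)=C(x_2)$ and $\rho(0)\ne C(\infty)$, we have $z_2=\infty$.

Let $l\ge1$ be the order of the zero of $C-C(\infty)$ at $\infty$. The corresponding zero of $\rho-C(\infty)$ is simple. So $z_1/x_1^l$ and $z_2/x_2^l$ take the same finite non-zero value at the place, and $z_2/z_1$ takes the value $(-\ell_1/\ell_2)^l$. Thus $z_1$ and $z_2$ have poles of equal order, and (A.4) forces $\ell_1=-\ell_2$.

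Now $z_2/z_1$ lies in $\Omega$, so it equals its value at the place, which is $1$. Also $x_2=x_1+\alpha$ with $\alpha\in\Omega$. Hence $C(x_1+\alpha)=C(x_1)$. A non-constant rational function has no non-zero period, so $x_1=x_2$. This contradiction proves the claim.

**Step 5: simple zeros.** Fix $i\in\{0,\dots,\nu\}$ and take $\boldsymbol\kappa=[-F(\lambda_i),L(\lambda_i)]$ in (A.3). Then $\gamma_j=0$ only for $j=i$, and
$$\frac{\chi'(\lambda_i)}{\Pi'(\mu_i)}=\mu_i\sum_{j\ne i}\frac{\gamma_j}{\mu_i-\mu_j}+c_i\,(FL'-LF')(\lambda_i).$$
As a function of any $\mu_j$ with $j\notin\{0,i\}$, the right side has a pole. So $\chi'(\lambda_i)\ne0$.

Extra zeros are simple as well. If $x$ is one, then $(x,{\rm e}^x)$ is a generic point of the curve $W=0$ over $\bar K$, by Step 4. If $\chi'(x)=0$, then $W$ divides $W_s+zW_z$. By degrees, the quotient is some $c\in\bar K$. Writing $W=\sum_jW_j(s)z^j$, we get $W_j'=(c-j)W_j$. So no polynomial $W_j$ depends on $s$, contrary to $n_l\ge1$.

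Choose a point of $U$ at which the $\mu_i$ are distinct, all $c_i$ and $\chi'(\lambda_i)$ are non-zero, and $F(\lambda_i)\neq0$ for $i\ge1$. Suppose that $\delta\mathbf P=c\mathbf P$ there, for some $\delta\theta\in\mathbb C^d$. Then $\delta\chi=c\chi$. Differentiating $\chi(\lambda_i)=0$ gives $\delta\lambda_i=0$, and (A.1) gives $\delta c_i=c\,c_i$. By (F3), $\delta\theta=0$, and hence $c=0$.

So some maximal minor of the coefficient matrix of $\mathbf P,\partial_1\mathbf P,\dots,\partial_d\mathbf P$ is a non-zero holomorphic function of $\theta$. This proves **Statement 2**.

**Step 6: uniqueness.** The pairs $(\theta,\tilde\theta)$ that violate Statement 3 form a real-analytic subset of the open set $\{\tilde\theta\ne\theta\}$. Such a set is a countable union of analytic manifolds [3]. Suppose that its projection onto $\Theta_{n,m^*}$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these manifolds. It then has a local analytic section $\tilde\theta(\theta)\neq\theta$.

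Extend this section holomorphically. Choose $U$ inside its domain so that the roots $x_1,\dots,x_\nu$ of $\tilde Q$ are holomorphic too, and put $z_j={\rm e}^{x_j}$. Since $\tilde\tau\tilde{\mathbf P}=\tau\mathbf P$, (F1) shows that the roots of $s\tilde Q$ are zeros of $\chi$, counted with multiplicity.

No $z_j$ equals $1$. Indeed, $x_j=0$ would make $0$ a double zero of $\chi$, and any other value in $2\pi{\rm i}\mathbb Z$ contradicts (F2) because $\mathbf P(1)\ne\mathbf 0$. If $z_j=\mu_i$ with $i\ge1$, then $x_j-\lambda_i$ is constant and $C(x_j)=C(\lambda_i)$. As $C$ has no non-zero period, $x_j=\lambda_i$.

So each $x_j$ is one of $\lambda_1,\dots,\lambda_\nu$ or an extra zero. By Steps 4 and 5, the $x_j$ are distinct and non-constant, and the $z_j$ are distinct. If $\tilde D=D$, no $x_j$ is extra.

Suppose now that $\nu-m\ge2$. Then the residues of $\tilde B/\tilde Q$ sum to zero. Substitute $\tilde B(x_j)=-\tilde A(x_j)L(x_j)/F(x_j)$ and apply (A.1) to $\tilde\theta$. This gives
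$$\sum_{j=1}^\nu\frac{x_jP_e(z_j)}{F(x_j)(z_j-1)}\prod_{i\ne j}\frac1{z_j-z_i}=0.$$
The left side is a divided difference of order $\nu-1$. Let $I$ be the polynomial of degree at most $\nu-2$ that takes the values $x_jP_e(z_j)/[F(x_j)(z_j-1)]$ at $z_j$ for $j\ge2$. It then takes the corresponding value at $z_1$ too, so
$$\frac{x_1}{F(x_1)}=\frac{(z_1-1)I(z_1)}{P_e(z_1)},\qquad C(x_1)=\rho(z_1). \tag{A.5}$$

Let $K_1\subset K$ be generated over $\mathbb C$ by the coefficients of $\tau\mathbf P$. We claim that
$$x_1\ \text{is algebraic over}\ K_1(x_2,z_2,\dots,x_\nu,z_\nu). \tag{A.6}$$
Otherwise, (A.5) holds in a function field of one variable over the algebraic closure of that field, with $x_1$ and $z_1$ both transcendental. There are two cases.

- If $s/F(s)$ does not depend on $s$, then $P_e$ is a multiple of $(z-1)I$ by a scalar. This contradicts $\deg P_e=\nu$.
- Otherwise $s/F(s)$ has a pole $s_0$. Either $s_0$ is a root of $F$, or $s_0=\infty$ and $n_f=0$. In both cases $C(s_0)=0$. At a place where $x_1=s_0$, the value of $z_1$ is a zero of $\rho$, so it is not a root of $P_e$. The first equation in (A.5) then has an infinite left side and a finite right side.

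This proves (A.6). By Step 4, an extra zero is transcendental over the field generated by $K$, the other $x_j$ and their exponentials. So $x_1$ is not extra, and by symmetry no $x_j$ is.

Under either hypothesis of Statement 3, $\tilde Q$ and $Q$ therefore have the same roots. By (A.1) the ratios $c_i/c_0$ agree as well, and (F3) gives $\tilde\theta=\theta$. This contradiction proves **Statement 3**.

**Step 7: the span.** Take $m^*=m$, and suppose that the span in Statement 4 has dimension at most $d+1$. Then $\tau\mathbf P$ lies in an affine space of dimension at most $d$, since $\tau P_e$ is monic. So $\operatorname{trdeg}_{\mathbb C}K_1\le d$.

Each $\mu_i$ is algebraic over $K_1(\lambda_i)$, because $W(\lambda_i,\mu_i)=0$. By (A.1) and (F3), $K$ is then algebraic over $K_1(\lambda_1,\dots,\lambda_\nu)$. Since $\operatorname{trdeg}_{\mathbb C}K=d+\nu$, the $\lambda_i$ are algebraically independent over $K_1$. But the derivation of (A.6) also applies to $\tilde\theta=\theta$, and it shows that $\lambda_1$ is algebraic over $K_1(\lambda_2,\dots,\lambda_\nu)$. This contradiction proves **Statement 4**. ∎
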